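# Airline Fairness Is Necessary: A Tight Space Lower Bound for Comparison-Based Fetch&Store Abortable Locks of Constant Amortized RMR Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayanti and Jayanti designed a deterministic abortable lock with $O(1)$ amortized RMR complexity and $O(n)$ space. It uses only reads, writes and Fetch&Store, and serves any number of processes with arbitrary names. In place of First Come First Served (FCFS) it offers *Airline* FCFS, which lets a process that aborted regain its old place in line.

We prove that this concession is forced. Our lower bound holds in both the CC and DSM models. It covers deterministic algorithms that use the same instructions, have constant amortized RMR complexity however many processes join, and are *comparison-based*: process names, and pointers into the memory of processes, may only be copied, followed and compared. All other data, and private memory, are unrestricted.

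For every $k$ and $\varepsilon$, such an FCFS lock has a run in which some number $n$ of processes make at most $(k+\varepsilon)n$ attempts and leave at least $(k-\varepsilon)n$ names in shared memory. Thus $O(n)$ words of $O(1)$ pointers each cannot suffice. Likewise, $L$ such Airline FCFS locks can be forced to store $(L-\varepsilon)n$ names, even if they share their memory. Both bounds are tight, including the leading constant.

We also show that, given Compare&Swap and an unbounded counter as well, true FCFS is achievable with $O(1)$ amortized RMRs, constant abort time and $O(n)$ words.

## 1 Introduction

Queue locks such as that of Mellor-Crummey and Scott [16] serve processes in order of arrival and cost $O(1)$ remote memory references (RMRs) per acquisition. They also use little memory. If each of $n$ processes needs one of $L$ locks at a time, then $O(n+L)$ words suffice, because a process can carry a single queue node from lock to lock.

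This economy is hard to keep once a waiting process may *abort*. An aborting process cannot wait for its neighbors in the queue, so it may have to leave its node behind. Scott's abortable queue locks use unbounded space for this reason. He conjectured that no queue-based lock combines non-blocking aborts with constant space per process [18].

Jayanti and Jayanti [12] achieve $O(n)$ space and $O(1)$ amortized RMRs with Fetch&Store (FAS) by letting a process return to the node that it left behind. This has two costs. First, a returning process can overtake processes that arrived while it was away, so the lock satisfies only a relaxed condition, which they call Airline FCFS. Second, the node stays tied to its lock, so $L$ locks take $\Theta(nL)$ space. It is natural to ask:

> *Can a Fetch&Store abortable lock of constant amortized RMR complexity be truly FCFS in $O(n)$ space? Can $L$ Airline FCFS locks of this kind share $O(n+L)$ space?*

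We answer both questions negatively for deterministic comparison-based algorithms that serve any number of processes, a class that contains the algorithm of [12]. In the worst case, such an FCFS lock must keep one pointer per attempt, just as if it never recycled a node.

Section 2 specifies the problem and states the results. Section 3 constructs the runs that we use, and Section 4 proves the lower bound. Section 5 gives an FCFS algorithm that uses Compare&Swap (CAS) as well.

## 2 Problem Specification, Previous Research, and Main Results

### 2.1 Specification of abortable mutual exclusion

We follow [12]. A process in the Remainder section begins an *attempt* when it receives a *request*. It executes the Try section, which starts with a *doorway*. It then passes through the Critical Section (CS) and the Exit section or, if it has received an *abort signal*, through the Abort section. Requests and signals are called *inputs*. Each *step* performs one shared memory operation. Runs have finitely many participants.

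- **Mutual Exclusion:** No two processes are in the CS together.
- **Starvation-Freedom:** If all processes outside the Remainder keep taking steps and none stays in the CS forever, every attempt that is never signalled reaches the CS.
- **Bounded Doorway and Wait-Free Abort:** A process finishes the doorway, and a signalled process reaches the Remainder, within a bounded number of its own steps. The bounds may depend on the number of participants. *Fast Abort* means that the second bound is a constant.
- **FCFS:** Suppose $p$ finishes the doorway of an attempt before $q$ begins an attempt. Then $q$'s attempt does not enter the CS until $p$'s attempt has entered it or been signalled.

**Airline FCFS (AFCFS)** [12] dates $q$'s arrival from the first of its consecutive unsuccessful attempts. We use only one consequence of it: the FCFS guarantee holds for two attempts that are never signalled and are the first attempts of their processes on the lock.

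In an algorithm for $L$ locks, each request names a lock, and the properties hold for each lock. The locks may share memory and local state in any way.

### 2.2 Comparison-based algorithms and their complexity

Process names come from an infinite linearly ordered set. Shared memory consists of *root words* $\mathit{Root}[1],\mathit{Root}[2],\dots$ and, for each name $p$, the *words of $p$*, written $M[p,1],M[p,2],\dots$.

A word or a local state holds a *datum*, which may be of any size, and a finite tuple of names. For example, a pointer to $M[p,i]$ is the name $p$ with datum $i$. The state of $p$ contains the name $p$, and its datum determines the section that $p$ is in. Initially no word holds a name, no state holds another process's name, and all processes have the same data in their states and words.

A deterministic algorithm is **comparison-based** if it satisfies two conditions.

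1. The operation of a process, including its address and argument, involves only names in its state. Its next state involves only those names and names in the response.
2. The operation and the next state commute with every order-preserving renaming of the names involved.

We regard a write as a FAS whose response is ignored.

In the DSM model, a step is an RMR unless the process accesses one of its own words. In the CC model, every step is an RMR except a read of a word that the process has read since the last non-read operation on it. The *amortized RMR complexity* is at most $T$ if every finite run with $y$ attempts has at most $Ty$ RMRs.

For the lower bound we measure space only by the number of occurrences of names in shared words. An algorithm that uses $S$ words, each holding $O(1)$ pointers, stores $O(S)$ names.

**Definition 2.1.** An algorithm is *admissible* if:

- it is deterministic and comparison-based, and uses only read, write and FAS;
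- it satisfies Mutual Exclusion, Starvation-Freedom, Bounded Doorway and Wait-Free Abort; and
- in at least one of the CC and DSM models, its amortized RMR complexity is at most a constant $T$ that does not depend on the number of participants.

### 2.3 Previous research

| Source | Primitives | RMRs | Space | Fairness |
|---|---|---|---|---|
| Jayanti [11] | CAS | $O(\log n)$ worst case | $O(n)$ | FCFS |
| Lee [14], CC only | FAS | $O(n^2)$ worst case | $O(n^2)$ | FCFS |
| Jayanti and Jayanti [12] | FAS | $O(1)$ amortized | $O(n)$ | AFCFS |
| Theorem 2.2: *impossible* if admissible | FAS | $O(1)$ amortized | $O(n)$ names | FCFS |
| Theorem 2.4 | FAS, CAS | $O(1)$ amortized | $O(n)$ | FCFS |

*Table 1: Fair abortable locks.*

Table 1 lists the closest algorithms. Giakkoupis and Woelfel [7] achieve constant expected amortized cost in the CC model by randomization. Katzan and Morrison [13] achieve $O(\log n/\log\log n)$ worst-case cost with Fetch&Add and CAS. Neither lock is FCFS.

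The published RMR lower bounds that we know do not address our questions. Attiya, Hendler and Woelfel [1] show that, with reads, writes and CAS, $n$ processes making one attempt each can be forced to perform $\Omega(n\log n)$ RMRs. Eghbali and Woelfel [4] treat abortable test-and-set built from registers. Chan and Woelfel [2] allow FAS, but their bound depends on crashes. The nearest statement is Scott's conjecture [18]. We prove a form of it for admissible algorithms, which excludes his own locks because they also use CAS.

Our proof borrows several tools. The comparison model and its Ramsey extension follow Frederickson and Lynch [6]. Covering words with clones goes back to Fich, Herlihy and Shavit [5]. Göös, Hirvonen and Suomela [8] showed how to defeat order-invariant algorithms with lifts of almost homogeneously ordered Cayley graphs of large girth. We obtain such graphs from the Magnus embedding [15], and describe lifts by voltage assignments [9], which we call twists. The new part is the argument that these runs force an algorithm to retain pointers (Lemma 3.2 and Section 4).

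### 2.4 Our results

**Theorem 2.2.** *Let $k\ge1$ and $\varepsilon>0$. Consider an admissible algorithm for either*

*(a) one FCFS lock, or*

*(b) $k$ AFCFS locks.*

*For infinitely many $n$, it has a run with $n$ participants and at most $(k+\varepsilon)n$ attempts, at whose end shared memory holds at least $(k-\varepsilon)n$ names.*

Since $k$ is arbitrary in (a), no admissible FCFS lock stores only $O(n)$ names.

Both parts are tight. The lock of [12] is admissible and stores at most $n+2$ names, one in each node and one in the tail pointer. So $k$ copies of it store at most $k(n+2)$. If every attempt is run as a newly joined process, that lock becomes FCFS, and stores at most $y+2$ names after $y$ attempts.

The restriction to comparisons can be traded for a restriction on data, as we prove in Appendix D.

**Corollary 2.3.** *Theorem 2.2 also holds if names are natural numbers and condition 2 of Section 2.2 is replaced by the following: for each $n$, only finitely many data, word indices and tuple lengths occur in runs with at most $n$ participants.*

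Such an algorithm may test names in any way it likes.

**Theorem 2.4.** *There is a deterministic comparison-based FCFS abortable lock that uses read, write, FAS and CAS, and serves any number of processes. Its doorway, exit and abort take $O(1)$ steps, and its amortized RMR complexity is $O(1)$ in both the CC and DSM models. With $n$ participants and $y$ attempts it uses $O(n)$ words, each holding a pointer or an integer of magnitude $O(y)$.*

Together with [1], these results show that FAS and CAS jointly give a deterministic comparison-based FCFS abortable lock of constant amortized cost and linear space, and that neither gives one alone.

We do not bound how large $n$ must be in Theorem 2.2. The theorem also says nothing about randomized algorithms, or about algorithms whose processes are numbered $1,\dots,n$ in advance.

## 3 Symmetric Runs

Fix an admissible algorithm throughout Sections 3 and 4.

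### 3.1 Intuitive description of the main ideas

When many processes apply FAS to one word in succession, each learns only the argument of its predecessor. Suppose that such a chain separates the doorway of $p$ from the doorway of $q$. The only record that $p$ came first may then be the chain itself. If the processes in the chain abort, they must either store their links or contract the chain.

Contraction requires breaking symmetry. We therefore run a large crowd in lockstep, with names ordered so that almost all members behave alike. Constant amortized cost makes them finish their attempts before they can tell themselves apart.

Suppose that each member has been in more chains than it stores names. We show that one of these chains can then be rewired without changing the final memory. Rewiring exchanges the positions of $p$ and $q$, which violates FCFS.

We first describe an idealized system of infinite, perfectly symmetric crowds, and then turn its histories into finite runs.

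### 3.2 Two facts about groups

Let $F$ be the free group on $g_1,g_2,\dots$, and let $F_t$ be generated by $g_1,\dots,g_t$. In a quotient of $F_t$, let $|x|$ denote word length, and let $V(R)$ be the number of $x$ with $|x|\le R$. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *$F$ has a linear order that is invariant under left multiplication. For all $t,D\ge1$, the group $F_t$ has a quotient $G(t,D)$ with a left-invariant linear order such that:*

- *(G1) If $h<h'$ in $F_t$ and $h^{-1}h'$ has length at most $D$, their images satisfy the same strict inequality.*
- *(G2) $|g_j^i|=|i|$.*
- *(G3) For all $w$ and $\varepsilon>0$, there are arbitrarily large $R$ with $V(R+w)\le(1+\varepsilon)V(R)$.*
- *(G4) Each finite subset is mapped injectively by some homomorphism onto a finite group whose order is a power of 3.*

A *twist* on $G=G(t,D)$ is a finitely supported function $f:G\times\{1,\dots,t\}\to\mathbb Z_3$. We view $f(x,j)$ as a label on the edge from $x$ to $xg_j$. For $h\in F_t$, let $f(x;h)$ be the sum of the labels on the path that starts at $x$ and spells $h$, with backward edges counted negatively. Then

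$$f(x;hh')=f(x;h)+f(xh;h').\tag{1}$$

The twist is *invisible to $h$* if $f(x;h)=0$ for all $x$. It is a *$(j,r)$-twist* if $f(x,\cdot)=0$ whenever $|x|\le r$, and $\sum_{i\ge0}f(g_j^i,j)=1$.

**Lemma 3.2.** *Let $H\subseteq F_t$ and $J\subseteq\{1,\dots,t\}$, with $|H|<|J|$. There is a $j\in J$ such that, for every $r$, some $(j,r)$-twist on $G(t,D)$ is invisible to every element of $H$.*

### 3.3 Crowds and histories

A *crowd* $c$ has a *member* $(c,x)$ for each $x\in F$. Every member has a local state and words, like a process. The member $(c,1)$ is the *representative* of $c$.

At any time there are finitely many crowds. They are linearly ordered, and each is *active* or *frozen*. Members are ordered first by crowd and then by $x$. The root words, and the words and names of members of frozen crowds, are *public*.

A *history* begins with one active crowd in the initial state. It applies finitely many of the following moves, each to some active crowd $c$.

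- **Clone.** Insert a new active crowd $d$ immediately below $c$. Its states and words are those of $c$, with each $(c,x)$ replaced by $(d,x)$.
- **Input.** Give all members of $c$ the same request, or the abort signal, as their section permits.
- **Plant.** This is allowed when the members of $c$ are about to apply FAS to a public word $Z$. Make a clone $d$ of $c$, freeze $d$, and store the argument of $(d,1)$ in $Z$.
- **Step.** All members of $c$ take their next step. There are three cases.
  1. They read a public word, and all receive its content.
  2. For some $h$ and $i$, each $(c,x)$ operates on $M[(c,xh),i]$. These words are distinct.
  3. They apply FAS to a public word. This is a *chain step*. Suppose it is the $j$th chain step of $c$, counting those inherited through cloning. First perform a plant. Then give each $(c,x)$, as its response, the argument of $(c,xg_j^{-1})$. We call this step *link $j$* of $c$.

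Left multiplication preserves order, so every move preserves the following invariant. The invariant also shows that the three cases are exhaustive.

> Public words hold only public names. In an active crowd $c$, the state and words of $(c,x)$ hold only public names and names of $c$. They arise from those of the representative by replacing each $(c,h)$ with $(c,xh)$.

The *descendants* of $c$ are $c$ itself, its later clones, their clones, and so on. The *lineage* of a crowd is the sequence of inputs and steps that it has performed or inherited. Along a lineage we identify the members that have the same $x$.

Because clones are inserted immediately below their parents, a descendant of $c$ compares with every other previously existing crowd as $c$ does.

### 3.4 From histories to runs

Fix a history, and let $c$ be any crowd that exists at its end. Let $\ell_c$ be the length of its lineage, and let $t_c$ be one more than its number of links.

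An *offset* of $c$ is an $h$ such that, at some point of the lineage, $(c,h)$ occurs in the state, the words or a response of the representative. If $c$ is frozen, we also count such occurrences at the representatives of all other crowds. There are finitely many offsets, and they lie in $F_{t_c}$. Let $\rho_c\ge1$ be the least bound on their lengths, and put $G_c=G(t_c,2\rho_c)$.

Choose a radius $R_c$ and a twist $f_c$ on $G_c$, with $f_c=0$ if $c$ is frozen. Omitting subscripts, define the shrinking annuli

$$A^m=\{x\in G:\ m\rho<|x|\le R-m\rho\}.$$

We require $R$ to be so large that $A^{\ell+3}$ is nonempty, and we fix a point $o_c$ in it. Observe that

$$\text{every point within distance }\rho\text{ of }A^{m+1}\text{ lies in }A^m.\tag{2}$$

The real processes are the triples $(c,x,\sigma)$ with $x\in G_c$ and $\sigma\in\mathbb Z_3$, ordered lexicographically. We say that this process lies *over* $x$. Only finitely many will participate, so they can be given actual names in this order.

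The process $P=(c,x,\sigma)$ interprets the names of its own lineage, and those of any already frozen crowd $d$, by

$$\iota_P(c,h)=(c,\ xh,\ \sigma+f_c(x;h)),\qquad \iota_P(d,h)=(d,\ o_dh,\ 0).$$

The second expression does not depend on $P$. We call $P$ *faithful* if its state and words are the $\iota_P$-images of the current state and words of the representative in its lineage.

The **realization** of the history is the run obtained by translating its moves in order.

- A clone requires no steps.
- The plant that creates $d$ is one step by the *planter* $(d,o_d,0)$.
- An input or step is performed by all processes over $A_c^m$, for every $c$ in whose lineage it is entry $m+1$.

The order of these processes matters only in a chain step. For link $j$, the edges $P\to\iota_P(c,g_j)$ partition the processes over $A_c^m$ into paths, since (G2) excludes cycles. We call the paths *strands*, and their first and last processes *heads* and *tails*. The strands are executed one after another, in any order, each from head to tail. The planter goes last.

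By (2), heads and tails lie outside $A^{m+1}_c$, so they take no later step of the realization. Neither do planters.

The next two lemmas are proved in Appendix B.

**Lemma 3.3.** *The following hold after each move. If $m$ entries of the lineage of $c$ have been performed and $c$ has not yet been frozen, all processes over $A_c^m$ are faithful. Every public word that the history ever accesses holds the interpretation of its content in the history.*

**Lemma 3.4.** *Let $c$ be an active crowd whose lineage contains $a\ge1$ requests.*

1. *Fix $\varepsilon>0$ and the radii of the other crowds. For arbitrarily large $R_c$, at least a $1-\varepsilon$ fraction of the participants lie over $A_c^{\ell_c}$.*
2. *The members of $c$ are not in the CS.*
3. *The lineage accesses at most $Ta$ distinct public words.*
4. *Step $c$ repeatedly, allowing each read of a public word to be immediately preceded by a plant on that word. If $c$ is in the doorway and unsignalled, it eventually finishes the doorway. If $c$ has been signalled, it eventually reaches the Remainder.*

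## 4 Proof of the Lower Bound

### 4.1 Permanent links

**Definition 4.1.** An active crowd $c$ has *forgotten* link $j$ if it is in the Remainder and the following holds for every $r$: some $(j,r)$-twist on $G_c$ is invisible to every $h$ such that $(c,h)$ occurs in the words of the representative.

A link of $c$ is *permanent* if there is no extension of the history in which an active descendant of $c$ has forgotten it.

A permanent link stays permanent for all active descendants in all extensions.

**Lemma 4.2.** *If an active crowd is in the Remainder and has $k$ permanent links, the words of its representative hold at least $k$ names.*

*Proof.* Suppose not. Apply Lemma 3.2, taking $H$ to be the offsets stored in these words and $J$ to be the permanent links. It shows that one of these links has been forgotten, a contradiction. ∎

### 4.2 Covering the public words that a doorway modifies

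Let $b$ be an active crowd in the Remainder, and let $\lambda$ be a lock. Let $W$ be a finite set of public words. Suppose that each $Z\in W$ has a *supplier* $s_Z$, which is an active crowd about to apply FAS to $Z$.

A **trial** clones $b$, gives the clone a request for $\lambda$, and steps it repeatedly. Before each read of a word $Z\in W$, the trial performs a plant from $s_Z$.

Call a word *old* if it was public when the trial began. The trial *fails*, and stops, if the clone is about to apply FAS to an old word outside $W$. It *succeeds*, and stops, if the clone finishes the doorway. By Lemma 3.4(4), one of these happens.

Trials can be repeated, in the following sense.

> **Repetition.** Let $\theta$ be a trial with set $W$. Let $\theta'$ be a later trial with set $W'\supseteq W$ and the same suppliers for $W$. Suppose that, since $\theta$ began, $b$ and these suppliers have had no step or input, and no word outside $W$ that is old for $\theta$ has changed. Then $\theta'$ repeats $\theta$ until $\theta$ reaches an access to $W'\setminus W$, with the crowds created by $\theta'$ in place of those created by $\theta$.

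This follows by induction on the moves. The two trials clone the same states, and corresponding new crowds have the same positions relative to each other and to the crowds that existed before $\theta$. Old words outside $W$ give the same responses. The earlier content of a word in $W$ is never seen, since a read follows a plant and a chain step ignores that content.

**Lemma 4.3.** *Some extension of the history ends with a successful trial. In it, each supplier is a descendant of $b$ that has received exactly one further request, which is for $\lambda$.*

*Proof.* Begin with $W=\emptyset$. Whenever a trial fails at a word $Z$, add $Z$ to $W$, make the stopped clone its supplier, and run another trial.

For each trial, list the distinct old words that it accesses or stops at, in order of first appearance. Replace each word by 1 if it is in the set $W$ of that trial, and by 0 otherwise. All trials have equally many requests in their lineages, so Lemma 3.4(3) bounds the lengths of these binary strings uniformly.

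If a trial fails at $Z$, the next trial repeats it up to the first access to $Z$. Their strings agree before the position of $Z$, and there a 0 becomes a 1. The strings therefore increase lexicographically, so only finitely many trials fail. ∎

### 4.3 Each attempt can be made to leave a permanent link

**Lemma 4.4.** *Let $b$ be an active crowd in the Remainder. Suppose that $\lambda$ is FCFS, or that $\lambda$ is AFCFS and the lineage of $b$ has no request for $\lambda$. Then, in some extension, an active descendant of $b$ is in the Remainder, has made exactly one further attempt (on $\lambda$), and has more permanent links than $b$ had.*

*Proof.* Apply Lemma 4.3, and continue the history as follows.

1. For each $Z\in W$, make a clone $c_Z$ of $s_Z$ and step it once. This is a chain step on $Z$. Let $j_Z$ be the link that it creates.
2. Run two more trials, $\alpha$ and then $\beta$. By Repetition, both succeed. Let $e_\alpha$ and $e_\beta$ be the clones that finish the doorway.
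3. For each $Z\in W$, perform a plant from $s_Z$.

Call $e_\alpha$, $e_\beta$ and the crowds $c_Z$ *protected*. Now consider the words $Z\in W$ one at a time.

Suppose that $j_Z$ is permanent for $c_Z$. Signal $c_Z$ and step it to the Remainder, using Lemma 3.4(4). It has the permanent links of $b$ and also $j_Z$, so the lemma holds.

Otherwise, there is a sequence $X$ of moves after which a descendant of $c_Z$ has forgotten $j_Z$. Clone each of the other protected crowds, and let the clone take over its symbol and its protection. Then apply $X$, and let $c_Z$ now denote that descendant. The moves of $X$ do not touch the extra clones. Nor are they affected by them, since no crowd ever sees the names of another active crowd.

If the lemma has not been established by the time all words have been considered, we have a history in which:

- each $c_Z$ has forgotten $j_Z$; and
- the lineages of $e_\alpha$ and $e_\beta$ end with the doorways of $\alpha$ and $\beta$.

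We derive a contradiction from this history.

For each $c_Z$, take a $(j_Z,(\ell+3)\rho)$-twist as in Definition 4.1. Choose the radius so large that the twist is supported over $A^{\ell+3}$. Let $E'$ be the realization with these twists, and with zero twists on all other crowds. Let $E$ be the realization with the same radii and all twists zero.

Suppose that link $j=j_Z$ is entry $m+1$ in the lineage of $c_Z$. By (G2), the points $g_j^i$ with $m\rho<i\le R-m\rho$ form a maximal path in $A^m$. The twist along this path sums to 1. Let $u_\sigma$ and $v_\sigma$, for $\sigma\in\mathbb Z_3$, be the processes over its first and last points. The three strands over the path lead from $u_\sigma$ to $v_\sigma$ in $E$, and from $u_\sigma$ to $v_{\sigma+1}$ in $E'$.

For every $Z$, postpone these three strands, and arrange them around the steps that realize the two trials:

$$\begin{array}{llllll}
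E: & [u_0\cdots v_0] & \alpha & [u_1\cdots v_1] & \beta & [u_2\cdots v_2]\\
E': & [u_0\cdots v_1] & \beta & [u_2\cdots v_0] & \alpha & [u_1\cdots v_2]
\end{array}\tag{3}$$

Each bracket stands for one strand for every $Z\in W$. In both rows $u_0$ is first, $v_2$ is last, $\alpha$ lies between $v_0$ and $u_1$, and $\beta$ lies between $v_1$ and $u_2$. Appendix C uses this to prove the following claim.

> **Claim 4.5.** *The remaining strands can be ordered so that, after the rearrangement (3), $E$ and $E'$ are runs that end with the same shared memory. Each process either ends in the same state in both runs or is in the Remainder in both. The processes over the final annuli of $e_\alpha$ and $e_\beta$ are faithful.*

Choose faithful processes $p$ of $e_\alpha$ and $q$ of $e_\beta$. Both have finished the doorway. In their current attempts, neither has been signalled and, by Lemma 3.4(2), neither has entered the CS. In $E$, process $p$ finishes its doorway before $q$ begins its attempt. In $E'$ the reverse holds. In the AFCFS case, these are their first attempts on $\lambda$.

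Extend both runs by the same fair schedule of the processes outside the Remainder, with no further inputs. The two extensions are identical. By Starvation-Freedom, $p$ and $q$ both enter the CS, and they do so in the same order in both runs. One of the runs therefore violates the fairness condition. ∎

**Proof of Theorem 2.2.** Start from the initial crowd and apply Lemma 4.4 $k$ times. In case (a) use the single lock each time, and in case (b) use each lock once. The resulting crowd $c$ is in the Remainder, has made $k$ attempts, and has at least $k$ permanent links.

Realize this history with zero twists. By Lemmas 4.2 and 3.3, each process over $A_c^{\ell_c}$ has at least $k$ names in its words. Fix the other radii and let $R_c$ grow as in Lemma 3.4(1), so that these processes form at least a $1-\varepsilon/k$ fraction of the $n$ participants. Memory then holds at least $(k-\varepsilon)n$ names.

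Each process of $c$ makes at most $k$ attempts, and the number of other attempts does not depend on $R_c$. So for large $R_c$ there are at most $(k+\varepsilon)n$ attempts. ∎

## 5 An $O(1)$ FCFS Algorithm with FAS and CAS

### 5.1 The algorithm and commentary

A delayed CAS cannot move a counter backward, so a doorway can take a timestamp in two steps. A sequential *server* then admits attempts in timestamp order. The server is run by whichever waiting process holds an auxiliary lock $\mathcal L$. Ordering timestamps in a sequential structure under an auxiliary lock follows Danek and Golab [3], and having a lock holder work for others is the idea of combining [10].

For $\mathcal L$ we use the lock of [12]. It satisfies Mutual Exclusion and Starvation-Freedom, exits and aborts in $O(1)$ steps, takes $O(n)$ space, and has $O(1)$ amortized RMR complexity in both models.

```
Root words:  clock = 0, inbox = nil, host = nil,
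             the server's variables (hi = 0 initially)
Words of p:  req[p] = idle, listed[p] = false, next[p] = ⊥, bell[p] = false

Try(p)                                   (doorway: Lines 1-4)
 1  t ← clock
 2  CAS(clock, t, t+1)
 3  req[p] ← t
 4  Post(p)
 5  while req[p] ≠ granted: take one step of Help(p)
 6  stop helping

Exit(p)
 7  req[p] ← idle
 8  Ring()

Abort(p), entered from Line 5: execute Lines 6-8

Post(q):  if FAS(listed[q], true) = false:
              next[q] ← FAS(inbox, q); Ring()
Ring():   h ← host; if h ≠ nil: bell[h] ← true
Help(p):  acquire L; host ← p; resume Server

Server: repeat the following round forever
 S1  lo ← hi; hi ← clock
 S2  q ← FAS(inbox, nil); B ← ∅
 S3  while q ≠ nil:
 S4      await next[q] ≠ ⊥; q' ← FAS(next[q], ⊥); listed[q] ← false
 S5      t ← req[q]
 S6      if t is a number: if t < hi then add (q,t) to B else Post(q)
 S7      q ← q'
 S8  sort B by the key max(t − lo + 1, 0)
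 S9  for each (q,t) in B, in order:
         if CAS(req[q], t, granted) succeeds: await req[q] ≠ granted
```

The holder $p$ of $\mathcal L$ runs the server in instructions of $O(1)$ steps each, keeping its program counter in shared memory. It implements `await` by repeating three actions: clear `bell[p]`, test the condition, and, if the test fails, spin until `bell[p]` is true.

To stop helping, a process that is still competing for $\mathcal L$ aborts its attempt on $\mathcal L$. The holder instead finishes its current instruction and releases $\mathcal L$. An unfinished `await` is abandoned, and the next holder restarts it.

### 5.2 Proof of correctness

After Line 2 the clock exceeds $t$, so the pair $(p,t)$ identifies the attempt. The attempt is *pending* while `req[p]` equals $t$.

**Lemma 5.1.** *Suppose that $(q,t)$ is pending and has finished its doorway when S2 is executed. Then $q$ is in the list that S2 removes.*

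*Proof.* Only $q$ and the server call Post($q$), so no such call is in progress. Hence, if `listed[q]` is true, $q$ is in the list.

Suppose that it is false. It was true just after the first FAS of Line 4, so the server has cleared it since. After the last such clearing, the server read $t$ at S5. A call of Post($q$) would have left `listed[q]` true, so the server added $(q,t)$ to $B$. The attempt was then no longer pending after S9 of that earlier round, a contradiction. ∎

**Mutual Exclusion.** A process is in the CS only while its `req` word equals `granted`. The server issues no further grant until that word changes.

**FCFS.** Let $(q,t)$ finish its doorway before $(q',t')$ begins, so that $t<t'$. Suppose that $(q,t)$ is still pending when $(q',t')$ is granted.

In that round $t'<\mathit{hi}$, so $q'$ read the clock before S1. By Lemma 5.1, $(q,t)\in B$. If $t'<\mathit{lo}$, the same argument places $(q,t)$ in the set $B$ of the previous round, after which it would not be pending. Hence $t'\ge\mathit{lo}$. So $(q,t)$ has the smaller key and is handled first, a contradiction.

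Thus $(q,t)$ is neither pending nor holding a grant when $(q',t')$ is granted. It has already executed Line 7.

**Starvation-Freedom.** Suppose that $p$ stays at Line 5 forever. Since $\mathcal L$ is starvation-free, either $p$ or another process eventually holds $\mathcal L$ forever.

Each awaited condition eventually becomes true. If this happens after a failed test, a Ring follows and sets the bell of that holder. So the server completes infinitely many rounds. By Lemma 5.1 one of them grants $p$, a contradiction.

### 5.3 Complexity analysis

The doorway, exit and abort take $O(1)$ steps by inspection. Consider a run with $y$ attempts. It makes at most $y$ attempts on $\mathcal L$, which cost $O(y)$ RMRs. We now bound the remaining work.

- *Rounds.* No grant is outstanding at S2, so the process that executes S2 has a pending attempt. By Lemma 5.1, that attempt is no longer pending at the end of the next round. Hence S2 is executed at most $2y$ times.
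- *List entries.* Each attempt calls Post once. The server calls Post at most once more for it, because $\mathit{hi}>t$ in all later rounds.
- *Sorting.* The keys lie between 0 and $\mathit{hi}-\mathit{lo}$. If $B\neq\emptyset$, split this range into windows of $|B|$ values, and bucket-sort each window in one scan of $B$. This takes $O(|B|+\mathit{hi}-\mathit{lo})$ steps and $O(|B|)$ words. The clock never exceeds $y$, so the total is $O(y)$ steps.
- *Waiting.* Each repeated test in an `await` is charged to a Ring or to a change of holder. Spinning on `bell[p]` and `req[p]` is free in DSM. In CC it costs $O(1)$ for each non-read operation on these words, and there are $O(y)$ such operations.

The total is $O(y)$ RMRs. A process occurs at most once in each list, so $|B|\le n$ and the space is $O(n)$. This proves Theorem 2.4. ∎

## Appendix A: Proofs of the Group Lemmas

**Proof of Lemma 3.1.** Let $\mu$ be the homomorphism from $F$ into the invertible integer power series in noncommuting variables that is given by $\mu(g_j)=1+X_j$.

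Write a nontrivial element as $g_{j_1}^{e_1}\cdots g_{j_s}^{e_s}$, with nonzero exponents and adjacent indices distinct. The coefficient of $X_{j_1}\cdots X_{j_s}$ in its image is $e_1\cdots e_s\ne0$. Left multiplication by $\mu(z)$ does not change the lowest-degree part of a series. Hence, for $h\neq h'$, the series $\mu(h')-\mu(h)$ has a nonzero term whose degree is at most the length of $h^{-1}h'$.

Order the monomials by degree and then lexicographically. Put $h<h'$ if the first nonzero coefficient of $\mu(h')-\mu(h)$ is positive. This is a left-invariant linear order. Let $G(t,D)$ be the image of $F_t$ when terms of degree above $D$ are discarded, ordered in the same way. Then (G1) holds.

Each letter changes the coefficient of $X_j$ by at most 1, which gives (G2).

In a product of at most $R$ letters, each coefficient of degree at most $D$ has absolute value at most $R^D$. So $V(R)$ is bounded by a polynomial in $R$. If (G3) failed, $V$ would grow exponentially.

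For (G4), reduce the coefficients modulo a large power of 3. The truncated series with constant term 1 then form a finite group whose order is a power of 3, and the image of $G(t,D)$ is a subgroup of it. ∎

**Proof of Lemma 3.2.** Let $K$ be the vector space over $\mathbb Z_3$ of twists that are supported on $G\times J$ and invisible to all elements of $H$. It is closed under left translation.

First we show that $K\ne0$. Let $w$ bound the lengths of the elements of $H$. A twist supported on $\{|x|\le R\}\times J$ has $|J|\,V(R)$ coordinates. Invisibility imposes at most $|H|\,V(R+w)$ nontrivial linear equations on them. By (G3), there are more coordinates than equations for some $R$.

Suppose that the lemma is false. Then there is an $r$ such that, for every $j\in J$, the linear functional $f\mapsto\sum_{i\ge0}f(g_j^i,j)$ is zero on all $f\in K$ that vanish over $\{|y|\le r\}$. On $K$, this functional is therefore a linear combination $\sum\gamma_{j,y,j'}f(y,j')$, taken over $|y|\le r$ and $j'\in J$.

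Applying this to the translates of $f\in K$ gives, for every $x$,

$$\sum_{i\ge0}f(xg_j^i,j)=U_j(x),\qquad\text{where } U_j(x)=\sum_{y,j'}\gamma_{j,y,j'}\,f(xy,j').$$

Subtracting the same identity at $xg_j$, we obtain

$$f(x,j)=U_j(x)-U_j(xg_j)\qquad\text{for all }x\text{ and all }j\in J.\tag{4}$$

Take a nonzero $f\in K$. By (G4), map $G$ onto a finite group $Q$ whose order is a power of 3, injectively on the points that support $f$. Summing $f$ over the fibers gives a nonzero solution of the system (4), now read in $Q$.

The solutions in $Q$ form a nonzero vector space over $\mathbb Z_3$, so their number is divisible by 3. The group $Q$ acts on them by left translation, and each orbit has size 1 or a multiple of 3. The zero solution is fixed, so some nonzero solution is fixed too.

A fixed solution does not depend on $x$. Each $U_j$ is then constant, and (4) makes the solution zero. This is a contradiction. ∎

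## Appendix B: Proofs of the Realization Lemmas

**Proof of Lemma 3.3.** The map $\iota_P$ preserves the order of the names in the state and response of the representative. Within one crowd this follows from (G1), and between crowds it follows from the placement of clones. So a faithful process performs the interpretation of the representative's operation. If it receives the interpreted response, it moves to the interpreted state.

By (1), we also have

$$\iota_Q(c,h')=\iota_P(c,hh')\qquad\text{whenever }Q=\iota_P(c,h).\tag{5}$$

We argue by induction on the moves. All processes are faithful initially. Only faithful processes take part in a move, so the run accesses no public words other than those that the history accesses.

*Clones, inputs and public reads.* These cases are immediate.

*A step on $M[(c,h),i]$.* The map $P\mapsto\iota_P(c,h)$ is a bijection, so distinct processes access distinct words. Let $P$ lie over $A^{m+1}$. By (2), the processes $\iota_P(c,h)$ and $\iota_P(c,h^{-1})$ lie over $A^m$, so they are faithful. The first owns the word that $P$ accesses, and the second accesses the word of $P$. By (5), $P$ receives the correct response, and its word receives the correct content.

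*A chain step.* A process $P$ over $A^{m+1}$ is not a head. It receives the argument of the faithful process $\iota_P(c,g_j^{-1})$, which is correct by (5). The final content of the word comes from the planter.

*A plant that creates $d$.* The planter is faithful, and its interpretation of the names of $d$ is the public one, so it stores the correct value. The words of $d$ now become public. Those that are ever accessed belong to processes $(d,o_dh,0)$, where $h$ is an offset. By (2) these processes were faithful, and by (5) their words have the correct contents. ∎

**Proof of Lemma 3.4.**

(1) At most $3V(R)$ processes of $c$ participate, and $3\big(V(R-\ell\rho)-V(\ell\rho)\big)$ of them lie over $A^\ell$. The number of other participants is fixed. Since $V$ is unbounded, the statement follows from (G3).

(2) Otherwise the three processes over $o_c$ would be in the CS of the same lock together.

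(3) In the DSM model, call a step of the lineage *remote* if the representative accesses a word that is not its own. In the CC model, call it remote if it is a FAS, a first read of a word, or a read whose response differs from that of the previous read of the same word.

A remote step costs every process over $A^\ell$ an RMR. Each process of $c$ makes at most $a$ attempts. Letting $R_c$ grow as in (1), we see that the lineage has at most $Ta$ remote steps. In both models, the first access to a public word is remote.

(4) Suppose that the steps continue forever. By the proof of (3), none is remote from some point on.

In DSM, the representative then accesses only its own words, and no other member accesses them.

In CC, it only rereads finitely many words, and each word always returns the same value. Wait until each word that will be read again has been read during this period. All these words then hold those values, because the crowd applies no FAS and each plant is followed at once by a read of the planted word.

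In either model, the remaining steps are exactly those that the representative would take when running alone. They involve only names that have already occurred. Realize the history up to this point, and run a process over $o_c$ alone. By Lemma 3.3 and (2), it imitates the representative forever. This contradicts Bounded Doorway or Wait-Free Abort. ∎

## Appendix C: Proof of Claim 4.5

*The rearrangement is legal.* Each postponed strand is still executed without interruption. Its processes take no other step until after the plants of item 3.

By Repetition, each of $\alpha$ and $\beta$ accesses only three kinds of words:

- words of $W$;
- other words that were old for the successful trial of Lemma 4.3, which it only reads;
- words of crowds that it creates and of their descendants, which the other trial does not access.

The two trials are realized by disjoint sets of processes. Every read of a word of $W$ directly follows a plant in the same trial. Afterwards, the plants of item 3 give all words of $W$ their intended contents.

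So the rearrangement changes only the responses of heads and planters, which take no later step. All other steps are as in Lemma 3.3, and the processes over the final annuli of active crowds are faithful.

*Away from the twists, the operations agree.* The same processes take part in each move of $E$ and $E'$. They are faithful when they do so, and hence the operation of $P$ is determined by $\iota_P$ on offsets and public names.

In the untwisted crowds, these maps are the same in both runs. In a crowd $c_Z$ they are the same for every $P$ outside $A^{\ell+2}$, since by (2) no path of length at most $\rho$ from there meets the support of the twist.

Call a process of $c_Z$ *inner* if it lies over $A^\ell$, and *outer* otherwise. By (2), the words of processes outside $A^{\ell+1}$ are accessed only from outside $A^{\ell+2}$, so they undergo the same operations in both runs. For an outer process, the non-public words that it accesses and its predecessors in strands all lie outside $A^{\ell+1}$. Public reads agree by Lemma 3.3.

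Therefore outer processes, and all processes of untwisted crowds, receive the same responses in both runs, except possibly when they act as heads or planters.

*Heads and planters receive the same responses.* Such a process receives the argument of the tail or planter that last modified the word. If there is none, it receives the content that the word had on becoming public. These values agree in the two runs, since tails in $c_Z$ are outer. It remains to make the preceding tail or planter the same.

For the postponed strands, (3) does this. For any other maximal path in an annulus, execute its three strands consecutively, and take the paths in the same order in both runs. Let $\delta$ be the sum of the twist along the path, and name the heads and tails as before. If $\delta=0$, use the same order of strands in both runs. Otherwise use

$$\begin{array}{llll}
E:&[u_0\cdots v_0]&[u_\delta\cdots v_\delta]&[u_{2\delta}\cdots v_{2\delta}]\\
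E':&[u_0\cdots v_\delta]&[u_{2\delta}\cdots v_0]&[u_\delta\cdots v_{2\delta}].
\end{array}$$

In both rows $u_0$ is first, $u_\delta$ follows $v_0$, $u_{2\delta}$ follows $v_\delta$, and $v_{2\delta}$ is last.

*The final configurations.* We have shown that all processes other than the inner ones end in the same states. Their words agree, and so do the root words, because a public word that has been modified was last modified by a planter.

An inner process $P$ is faithful, so it is in the Remainder in both runs. Its words are the $\iota_P$-images of the words of the representative. The twist is invisible to every offset stored there, so these images also agree. ∎

## Appendix D: Proof of Corollary 2.3

We use the Ramsey argument of [6, 17]. For each $n$, call the finitely many data, indices and tuple lengths in the hypothesis *$n$-permitted*.

Color each set $S$ of at most $n$ names by a table. The table lists the behavior of the algorithm on all $n$-permitted states over $S$, with all inputs and all $n$-permitted responses over $S$. Names are recorded by their ranks in $S$, and an outcome that is not $n$-permitted is recorded as $\bot$. There are finitely many colors. Ramsey's theorem gives infinite sets $N_1\supseteq N_2\supseteq\cdots$ such that, on $N_n$, the $n$th coloring depends only on $|S|$.

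Because these sets are nested, the table entries other than $\bot$ are consistent across all $n$. They define a comparison-based algorithm, whose remaining transitions we fill in arbitrarily.

By induction on its length, any run of this algorithm with $n$ participants becomes a run of the original algorithm when its names are mapped into $N_n$ in order. So the new algorithm is admissible and has the same fairness property. The run that Theorem 2.2 provides for it is, after renaming, a run of the original algorithm. ∎
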